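# The Sampling Distribution of the Stochastic Newton Estimator for Linear Least-squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On noisy linear problems, the stochastic Newton method converges to an unbiased estimator that generally differs from the least-squares solution. We ask how accurate this estimator is when the number of observations is large. For a Gaussian design and square sketched systems, its error is exactly multivariate Cauchy, whatever the sketch distribution and the number of observations. For an arbitrary design with a Gaussian perturbation, the error is a Cauchy term plus a small remainder. Under mild conditions, it follows that the estimator is statistically consistent if and only if the rank of the sketch equals the number of unknowns with vanishing probability. For non-square sketches and Gaussian designs, we characterize asymptotic efficiency, show that a fixed partition into blocks is the least efficient sketch, and compute the limiting variance for sparse Rademacher matrices.

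**Keywords:** stochastic Newton, block Kaczmarz, least-squares, Cauchy distribution, statistical efficiency.

## 1 Introduction

Consider the regression model

$$b=Ax_{\rm true}+\epsilon ,$$

where $A\in\mathbb R^{m\times n}$ has rank $n<m$ and the noise $\epsilon$ has mean zero and covariance $\sigma^2I_m$. Write $\widehat x$ for the least-squares (LS) solution. Given independent copies $W_k$ of a random $m\times\ell$ matrix $W$, called the *sketch*, the stochastic Newton method is

$$x_k=x_{k-1}-\alpha_k(W_k^\top A)^\dagger W_k^\top(Ax_{k-1}-b).$$

It includes the randomized block Kaczmarz method [6]. Suppose that $W$ takes finitely many values, that $\mathbb E\,WW^\top$ is a positive multiple of $I_m$, and that the positive step sizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Chung, Chung, Slagel and Tenorio [1] proved that $x_k$ then converges almost surely (a.s.) to

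$$\widetilde x=(PA)^{-1}Pb,\qquad P=\mathbb E_WH,\qquad H=(W^\top A)^\dagger W^\top, \tag{1}$$

where $\mathbb E_W$ averages over the sketch only. They noted that $\widetilde x$ is unbiased, and that by the Gauss–Markov theorem its variance is at least that of $\widehat x$. Since the method is meant for very large $m$, it is natural to ask how much is lost. *Does $\widetilde x$ approach $x_{\rm true}$ as data accumulate, and if so, how efficiently?*

The answer depends sharply on the rank of $W$. If the rank is $n$ and the data are Gaussian, then $\widetilde x-x_{\rm true}$ has a Cauchy law that depends on neither $m$ nor the sketch distribution. The limit of the method is then no more accurate than the solution of a single $n\times n$ system. A Cauchy term persists for any design with a Gaussian perturbation, and we show that it is the only obstruction to statistical consistency. Other ranks behave very differently. For example, with a standard Gaussian design and uniformly sampled sets of $\ell$ rows, the limiting variance is $n/(n-2)$ times that of $\widehat x$ for every $\ell<n$, including $\ell=n-1$. For a fixed partition into blocks of $\ell\le n-2$ rows, the factor is $n/(n-\ell-1)$.

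The closest work on $\widetilde x$ is by Goldshlager, Hu and Lin [5]. They construct nearly singular examples where the block Kaczmarz limit is far from $\widehat x$. They also prove that the two agree for an infinite stream of Gaussian rows, and leave finite data sets aside. Our results show that for $\ell=n$ the failure is typical, even for Gaussian rows, and does not fade as $m$ grows. Averages of LS fits on disjoint blocks with $\ell>n$ are studied in [2], and the value in Theorem 3.4(iii) is classical for such averages. Ensembles of overlapping fits are studied in [11, 15] when all dimensions grow proportionally. There, averaging removes the peak in risk near the interpolation threshold, but those limits do not resolve the single value $\ell=n$.

That one square Gaussian system has a Cauchy solution is well known; see [4]. Pillai and Meng [13], settling a conjecture from [3], proved that a convex combination of ratios $X_j/Y_j$ is standard Cauchy when $X$ and $Y$ are independent copies of a centered Gaussian vector. See [12, 9] for related results. We use their rotation argument, and our centered case reduces to their theorem after conditioning. To our knowledge, the extension to denominators with nonzero means is new, as are the consistency and efficiency criteria for general sketches.

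Section 2 describes the designs and sketches. Section 3 states and discusses the results, and Section 4 evaluates them numerically. Section 5 concludes, and the proofs are in Section 6.

## 2 Designs and sketches

**Model for the data.** Unless stated otherwise,

$$A=A_0+\tau G,\qquad \epsilon=\sigma z,$$

where $A_0$ is deterministic, $\sigma,\tau>0$, and the $m\times(n+1)$ matrix $[G\ z]$ has independent standard normal entries. The *standard design* is $A=G$. In this model $\widehat x-x_{\rm true}=O_P(m^{-1/2})$ for fixed $n$. We call $\widetilde x$ *statistically consistent* if $\widetilde x-x_{\rm true}\to0$ in probability as $m\to\infty$.

**Distribution of $W$.** The sketch is independent of the data and takes finitely many values. We assume $W\ne0$, since conditioning on this event does not change $\widetilde x$. We use the following notation:

- $r$ is the rank of $W$.
- $Q\in\mathbb R^{m\times r}$ is an orthonormal basis of its range, and $\Pi=QQ^\top$.
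- $\operatorname{cond}(W)$ is the ratio of its largest and smallest nonzero singular values.
- $\delta=\|\mathbb E\,\Pi\|$, in the spectral norm.

We call $W$ *balanced* if $\mathbb E\,\Pi$ is a multiple of $I_m$. In that case $\delta=\mathbb E\,r/m\le\ell/m$.

The matrix $HA$ is the orthogonal projector onto the row space of $W^\top A$. Hence $PA$ is a.s. invertible if $W$ is balanced, and $PA=I_n$ a.s. if $r\ge n$ always. If $r\le n$, or if $W^\top W$ is a multiple of $I_\ell$, then a.s.

$$H=(Q^\top A)^\dagger Q^\top. \tag{2}$$

**Three families.** The following sketches were proposed in [1]. We omit scalar factors, which do not affect $H$.

1. *Random sparse matrices.* The entries are independent, equal to $\pm1$ with probability $\psi/2$ each and to zero otherwise. We take $\psi=\lambda/m$ with $\lambda>0$ fixed.
2. *Generalized Kaczmarz matrices.* An orthogonal $m\times m$ matrix is cut into blocks of $\ell$ columns, and $W$ is a uniformly chosen block.
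3. *Sparse Rademacher matrices.* The columns are independent, and each has $p$ random signs in uniformly chosen positions, with $p$ fixed.

All three are balanced, the first and third because their laws are invariant under signed row permutations. All three also satisfy $\mathbb E\operatorname{cond}(W)^2=O(1)$ as $m\to\infty$. Indeed, suppose $W$ has $s$ nonzero entries, all $\pm1$. Its squared nonzero singular values are at most $s$ and their product is a positive integer, so $\operatorname{cond}(W)^2\le s^\ell$.

## 3 Theoretical results

A *standard Cauchy vector* in $\mathbb R^n$ has characteristic function $e^{-\|t\|}$. We need the following classical fact [14], in the form given in [13, Lemma 3.1].

**Theorem 3.1 (Pitman and Williams).** *Let $\Theta$ be uniform on $(-\pi,\pi]$. For real numbers $\phi_1,\dots,\phi_k$ and weights $w_j\ge0$ with sum one, $\sum_jw_j\tan(\Theta+\phi_j)$ is standard Cauchy.*

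Our first result holds for all $m>n$ and does not require a balanced sketch. It is proved in Section 6.2.

**Theorem 3.2 (Square sketches).** *Suppose that $W$ always has rank $n$. Then:*

*(i) For every unit vector $v\in\mathbb R^n$,*

$$v^\top(\widetilde x-x_{\rm true})=\frac\sigma\tau\,(\Gamma C+R),$$

*where $C$ is standard Cauchy and independent of $\Gamma\in[0,1]$, and*

$$\mathbb E\,\Gamma\ge\exp\Big(-\frac{\delta\|A_0v\|^2}{2\tau^2}\Big),\qquad \operatorname{Var}\Gamma\le\delta,\qquad \mathbb E R^2\le\delta .$$

*(ii) If $A_0=0$, then $(\tau/\sigma)(\widetilde x-x_{\rm true})$ is exactly a standard Cauchy vector.*

*(iii) Let instead $A$, of rank $n$, and $b$ be arbitrary and fixed. Use the sketch $UW$, where $U$ is a Haar orthogonal matrix drawn once. Then*

$$\widetilde x=\widehat x+\|b-A\widehat x\|\,(A^\top A)^{-1/2}\zeta$$

*for a standard Cauchy vector $\zeta$.*

For a balanced sketch, $\delta=n/m$. If the entries of $A_0$ are bounded, the Cauchy term in (i) therefore has a scale bounded away from zero as $m\to\infty$, while the remainder is of order $\sqrt{n/m}$.

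If $\alpha_1=1$ and $0\le\alpha_k\le1$, then $x_k$ is a convex combination of the first $k$ sketched solutions. Conditioning on $W_1,\dots,W_k$ shows that (ii) and (iii) also hold for each $x_k$. Thus the iterates converge, but their sampling distribution never changes.

This is not an effect of rare designs. Given $A$, the estimator is normal. By uniqueness of Laplace transforms, (ii) says that $\operatorname{Var}(v^\top\widetilde x\mid A)$ is distributed as $\sigma^2/(\tau^2\chi_1^2)$. It exceeds $\sigma^2/\tau^2$ for about 68% of designs, whereas the LS variance is about $\sigma^2/(\tau^2m)$.

The next result shows that rank $n$ is the only source of inconsistency. See Section 6.3 for the proof.

**Theorem 3.3 (Statistical consistency).** *Fix $n,\ell,\sigma,\tau$ and let $m\to\infty$. Assume that $W$ is balanced, $\mathbb E\operatorname{cond}(W)^2=O(1)$ and $\|A_0\|_F^2=O(m)$. Set $q_m=\mathbb P(r=n)$. Then:*

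*(i) $\widetilde x$ is statistically consistent if and only if $q_m\to0$.*

*(ii) If $A_0=0$, there are standard Cauchy vectors $\zeta_m$ such that*

$$\widetilde x-x_{\rm true}=\frac\sigma\tau\,\frac{n\,q_m}{\mathbb E\min(r,n)}\,\zeta_m+o_P(1).$$

In both sparse families, the columns have disjoint supports with probability tending to one. Hence sparse Rademacher matrices, like generalized Kaczmarz matrices, give a consistent estimator exactly when $\ell\ne n$.

For random sparse matrices, the rank tends in law to a binomial variable with parameters $\ell$ and $1-e^{-\lambda}$ (before conditioning on $W\ne0$). These sketches give a consistent estimator exactly when $\ell<n$. No fixed number of additional columns restores consistency.

We now turn to efficiency under the standard design. Put $N=\max(n,\ell)$. Let $\rho_1,\dots,\rho_\ell$ be the cosines of the principal angles between the ranges of two independent copies of a rank-$\ell$ sketch, and define

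$$\theta=\frac{\mathbb E\sum_i\rho_i^4}{\mathbb E\sum_i\rho_i^2}\in(0,1],\qquad \kappa=\frac{mN^2}{n\ell^2}\,\mathbb E\|P\|_F^2,\qquad \kappa^*=\frac{N}{|n-\ell|-1}.$$

**Theorem 3.4 (Efficiency).** *Take the standard design and $|n-\ell|\ge2$. Let $W$ be balanced and of rank $\ell$. If $\ell>n$, assume also that $W^\top W$ is a multiple of $I_\ell$. Then:*

*(i) For fixed $n,\ell$ and any sequence of such sketches with $m\to\infty$,*

$$\frac m{\sigma^2}\operatorname{Var}(\widetilde x\mid A)-\kappa I_n\to0\quad\text{in probability}.$$

*(ii) For every $m$,*

$$1+\frac{2(n+2)}{(N+2)^2}\,\theta\ \le\ \kappa\ \le\ 1+(\kappa^*-1)\,\theta .$$

*(iii) $\kappa\le\kappa^*$, with equality if and only if the range of $W$ is distributed as that of a generalized Kaczmarz matrix.*

The proof is in Section 6.4. Since $(m/\sigma^2)\operatorname{Var}(\widehat x\mid A)\to I_n$, the number $\kappa$ is the variance inflation of $\widetilde x$. By (ii), $\widetilde x$ is asymptotically as efficient as $\widehat x$ if and only if $\theta\to0$.

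For sparse Rademacher matrices we can find the inflation exactly. The result includes $\ell=n\pm1$, where each individual step has infinite variance. Write $(a)_k=a(a+1)\cdots(a+k-1)$ and

$$\omega_k=\frac{k!\,(n/2+1)_k}{(N/2+1)_k^{\,2}} .$$

**Theorem 3.5 (Sparse Rademacher matrices).** *Take the standard design. Fix $p$, $n$ and $\ell\ne n$ with $N\ge3$, and let $m\to\infty$. Then:*

*(i) $\sqrt m\,(\widetilde x-x_{\rm true})$ converges in law to $\mathcal N(0,\sigma^2\kappa_pI_n)$, where $\kappa_p=\sum_{k\ge0}\omega_k\,p^{-2k}$.*

*(ii) $\kappa_p\le1+\dfrac{2}{(N-2)p^2}$, with equality when $p=1$ and $\ell<n$.*

*(iii) On the same data, the estimators for any two values of $\ell$ below $n$ differ by $o_P(m^{-1/2})$.*

The proof, in Section 6.5, also covers uniformly sampled sets of $\ell$ rows, which behave like $p=1$. Finally, Section 6.6 gives two finite-sample formulas for blocks.

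**Proposition 3.6 (Blocks).** *Take the standard design, with $\ell\le n-2$ and $m\ge n+2$.*

*(i) For generalized Kaczmarz matrices,*

$$\frac{\kappa^*}{m}\le\frac{\mathbb E\|\widetilde x-x_{\rm true}\|^2}{n\sigma^2}\le\frac{\kappa^*}{m-n-1}.$$

*(ii) Suppose that $W$ is balanced and selects $\ell$ distinct rows. If $J$ is the number of rows shared by two independent selections, then*

$$\kappa=\frac1{\mathbb EJ}\,\mathbb E\,\frac{nJ}{n-J-1}.$$

## 4 Numerical illustrations

The values below are evaluations of the formulas in Section 3 for the standard design. No simulations were run.

### Illustration 1

The table gives the limiting variance inflation for $n=10$. The symbol $\infty$ marks an estimator that is consistent but has infinite variance.

| $\ell$ | 1 | 5 | 8 | 9 | 10 | 11 | 12 | 20 |
|---|---|---|---|---|---|---|---|---|
| Generalized Kaczmarz | 1.25 | 2.5 | 10 | $\infty$ | Cauchy | $\infty$ | 12 | 2.22 |
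| Sparse Rademacher, $p=1$ | 1.25 | 1.25 | 1.25 | 1.25 | Cauchy | 1.20 | 1.16 | 1.06 |
| Sparse Rademacher, $p=2$ | 1.045 | 1.045 | 1.045 | 1.045 | Cauchy | 1.038 | 1.032 | 1.013 |

Overlapping sketches remove the peak on both sides of $\ell=n$, but have no effect at $\ell=n$ itself. For random sparse matrices with $\lambda=1/2$ and $\ell=25$, the error tends in law to about $0.18\,\sigma$ times a standard Cauchy vector.

### Illustration 2

Experiment 1 of [1] uses the standard design with $m=50{,}000$, $n=1{,}000$, $\sigma=1$, $\|x_{\rm true}\|^2=n$, and a fixed partition with $\ell=625$. Here $\kappa^*=1000/374\approx2.67$.

Given $A$, the vectors $\widetilde x-\widehat x$ and $\widehat x$ are uncorrelated, and $\mathbb E\|\widehat x-x_{\rm true}\|^2=n/(m-n-1)$. Proposition 3.6(i) therefore gives

$$5.75\cdot10^{-3}\le\frac{(\mathbb E\|\widetilde x-\widehat x\|^2)^{1/2}}{\|x_{\rm true}\|}\le5.85\cdot10^{-3}.$$

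The relative difference reported in [1], for one realization, is $5.69\cdot10^{-3}$. If the 625 rows are instead drawn afresh at each step, Proposition 3.6(ii) gives $\kappa\approx1.01$ for the same number of row accesses.

## 5 Conclusions

We have determined when the limit of the stochastic Newton method is a consistent estimator, and how its efficiency depends on the sketch. Two practical rules follow. Sketches whose rank equals the number of unknowns with appreciable probability should be avoided, and blocks should be redrawn rather than fixed in advance.

Our consistency criterion assumes Gaussian noise and a Gaussian component in the design, and the efficiency results assume the standard design. Other row distributions, and limit theorems in which $n$ and $\ell$ grow with $m$, are not treated here.

## 6 Appendix

### 6.1 Three lemmas

We use standard facts about Hermite (Wiener chaos) expansions [8]. The first lemma is a Gaussian form of the variance drop inequality of [7, 10].

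**Lemma 6.1.** *For each value of $W$, let $f_W$ be a square-integrable function of $Q^\top[G\ z]$ with values in a fixed Euclidean space. Then*

$$\mathbb E\|\mathbb E_Wf_W-\mathbb Ef_W\|^2\le\delta\,\mathbb E\|f_W\|^2 .$$

*Proof.* It suffices to treat scalar functions. Let $T_W$ be conditional expectation given $Q^\top[G\ z]$, and put $\Lambda=\Pi\otimes I_{n+1}$. Identify the $k$th chaos with symmetric $k$-tensors. There $T_W$ acts as $\Lambda^{\otimes k}$, and $\Lambda^{\otimes k}\preceq\Lambda\otimes I\otimes\dots\otimes I$ for $k\ge1$. Hence $\mathbb E_W\|T_WF\|_{L^2}^2\le\delta\|F\|_{L^2}^2$ for every centered $F$. Taking $F=\mathbb E_Wf_W-\mathbb Ef_W$ gives

$$\|F\|_{L^2}^2=\mathbb E_W\langle f_W,T_WF\rangle_{L^2}\le(\delta\,\mathbb Ef_W^2)^{1/2}\|F\|_{L^2}.\qquad\square$$

**Lemma 6.2.** *Fix a value of $W$ with $r\ne n$, and let $X=Q^\top A$. For $0<\nu<2$,*

$$\mathbb E\|H\epsilon\|^\nu\le c\operatorname{cond}(W)^\nu,$$

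*where $c$ depends only on $n,\ell,\sigma,\tau,\nu$. For the standard design, $\mathbb E\|X^\dagger\|_F^2=\min(r,n)/(|n-r|-1)$, which is infinite if $|n-r|=1$.*

*Proof.* We have $\|X^\dagger\|_F^2=\sum_id_i^{-2}$, where $d_i$ is the distance from the $i$th row (if $r<n$) or column (if $r>n$) to the span of the others. Given the others, $d_i$ is the length of a normal vector with covariance $\tau^2I$ in dimension $|n-r|+1\ge2$. This vector has a bounded density, so $\mathbb E\|X^\dagger\|_F^\nu$ is bounded independently of $A_0$. For the standard design, $d_i^2\sim\chi^2_{|n-r|+1}$, which gives the second claim.

The first claim now follows from independence of $A$ and $\epsilon$ and from

$$\|H\epsilon\|\le\operatorname{cond}(W)\,\|X^\dagger\|\,\|Q^\top\epsilon\| .$$

For $r<n$ this inequality follows from (2). For $r>n$, write $W=QB$ and use $\sigma_{\min}(B^\top X)\ge\sigma_{\min}(B)\,\sigma_{\min}(X)$. $\square$

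**Lemma 6.3.** *Let $X$ be an $\ell\times n$ standard normal matrix with first row $a^\top$, where $\ell\ne n$ and $N\ge3$. Then $h(a)=\mathbb E(X^\dagger e_1\mid a)$ is odd and square-integrable. Its Hermite component of degree $2k+1$ has squared $L^2$ norm $n\omega_k/N^2$.*

*Proof.* By orthogonal invariance, $h(a)$ is parallel to $a$. If $\ell<n$, then $a^\top X^\dagger e_1=1$. If $\ell>n$, let $M$ be the Wishart matrix formed from the other rows. Given $a$, we have $\|a\|^2/(a^\top M^{-1}a)\sim\chi^2_{\ell-n}$, so

$$a^\top X^\dagger e_1=a^\top(M+aa^\top)^{-1}a=\frac{\|a\|^2}{\|a\|^2+\chi^2_{\ell-n}}.$$

Put $S=\|a\|^2/2$, and let $2S'\sim\chi^2_{N-n}$ be independent of $a$, with $S'=0$ if $N=n$. In both cases

$$h(a)=a\;\mathbb E\Big(\frac1{2(S+S')}\,\Big|\,a\Big).$$

Jensen's inequality gives $\mathbb E\|h\|^2\le1/(N-2)$.

Define $\varphi_k(a)=a\,L_k(S)$, where $L_k$ is the Laguerre polynomial

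$$L_k(s)=\frac{(n/2+1)_k}{k!}\sum_{j=0}^k\binom kj\frac{(-s)^j}{(n/2+1)_j}.$$

Laguerre's equation gives $(\Delta-a\cdot\nabla)\varphi_k=-(2k+1)\varphi_k$, so $\varphi_k$ lies in the chaos of degree $2k+1$. By orthogonality and completeness of the $L_k$, we have $\mathbb E\|\varphi_k\|^2=n(n/2+1)_k/k!$, and $h$ lies in the closed span of the $\varphi_k$.

Since $S/(S+S')$ is independent of $S+S'$, we have $\mathbb E[S^{j+1}/(S+S')]=(n/2)_{j+1}/(N/2+j)$. Therefore

$$\mathbb E\langle h,\varphi_k\rangle=\frac n2\,\frac{(n/2+1)_k}{k!}\sum_{j=0}^k\binom kj\frac{(-1)^j}{N/2+j}=\frac nN\,\frac{(n/2+1)_k}{(N/2+1)_k}.$$

Squaring and dividing by $\mathbb E\|\varphi_k\|^2$ completes the proof. $\square$

### 6.2 Proof of Theorem 3.2

*(i)* Let the values of $W$ have bases $Q_j$ and probabilities $w_j$. By (1) and (2),

$$\widetilde x-x_{\rm true}=\sum_jw_jy_j,\qquad y_j=(Q_j^\top A)^{-1}Q_j^\top\epsilon .$$

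Complete $v$ to an orthogonal matrix $[v\ V]$ and put $g=Gv$. Then $GV$, $g$ and $z$ are independent. Almost surely, the range of $Q_j$ contains a unit vector $u_j$ with $u_j^\top AV=0$. It is unique up to sign and depends only on $Q_j^\top GV$. From $u_j^\top(Ay_j-\epsilon)=0$ we obtain

$$v^\top y_j=\frac\sigma\tau\,\xi_j,\qquad \xi_j=\frac{u_j^\top z}{\mu_j+u_j^\top g},\qquad \mu_j=\frac{u_j^\top A_0v}{\tau}.$$

Write $u_j^\top(g+\mathrm iz)=s_je^{\mathrm i\phi_j}$ with $s_j\ge0$, and define

$$\Gamma=\sum_{s_j>|\mu_j|}w_j,\qquad Y=\sum_{s_j>|\mu_j|}w_j\xi_j,\qquad R=\sum_{s_j<|\mu_j|}w_j\xi_j .$$

Then $v^\top(\widetilde x-x_{\rm true})=(\sigma/\tau)(Y+R)$ a.s.

*The Cauchy term.* Let $\Theta$ be uniform on $(-\pi,\pi]$ and independent of the data. Replace $g+\mathrm iz$ by $e^{2\mathrm i\Theta}(g+\mathrm iz)$. This preserves the joint law of $(GV,g,z)$ and leaves $\mu_j$, $s_j$ and $\Gamma$ unchanged.

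If $s_j>|\mu_j|$, write $\mu_j=s_j\cos\beta_j$. After the rotation, $\xi_j$ becomes

$$\frac{\sin(2\Theta+\phi_j)}{\cos\beta_j+\cos(2\Theta+\phi_j)}=\frac12\tan\Big(\Theta+\frac{\phi_j+\beta_j}2\Big)+\frac12\tan\Big(\Theta+\frac{\phi_j-\beta_j}2\Big).$$

By Theorem 3.1, given the data, the rotated $Y$ is distributed as $\Gamma$ times a standard Cauchy variable. The rotation preserves the law of $(\Gamma,Y)$, so the same is true of $Y$ given $\Gamma$. Set $C=Y/\Gamma$ when $\Gamma>0$, and let $C$ be an auxiliary independent standard Cauchy variable otherwise.

*The scale.* Given $GV$, the variable $s_j^2/2$ is standard exponential and $\phi_j$ is an independent uniform angle. Also $\sum_jw_j\mu_j^2\le\delta\|A_0v\|^2/\tau^2$, because $u_j$ lies in the range of $Q_j$. Jensen's inequality gives

$$\mathbb E\,\Gamma=\mathbb E\sum_jw_je^{-\mu_j^2/2}\ge\exp\big(-\delta\|A_0v\|^2/(2\tau^2)\big).$$

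The quantities $s_j$, $|\mu_j|$ and $\xi_j$ are functions of $Q_j^\top[G\ z]$. Lemma 6.1 therefore gives $\operatorname{Var}\Gamma\le\delta$.

*The remainder.* For $0\le s<|\mu|$, integration by parts yields

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{s^2\sin^2\phi}{(\mu+s\cos\phi)^2}\,d\phi=-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{s\cos\phi}{\mu+s\cos\phi}\,d\phi=\Big(1-\frac{s^2}{\mu^2}\Big)^{-1/2}-1 .$$

Given $GV$ with $\mu_j\neq0$, the variable $s_j^2/\mu_j^2$ is exponential. Every exponential density is at most $1/(et)$ at $t>0$. Hence

$$\mathbb E\big(\xi_j^2\,\mathbb I_{s_j<|\mu_j|}\big)\le\int_0^1\frac{(1-t)^{-1/2}-1}{et}\,dt=\frac{2\log2}{e}<1 .$$

Each term of $R$ is odd in $z$, so $\mathbb ER=0$. Lemma 6.1 gives $\mathbb ER^2\le\delta$.

*(ii)* Here every $\mu_j$ is zero, so $\Gamma=1$ and $R=0$ a.s. Thus $(\tau/\sigma)v^\top(\widetilde x-x_{\rm true})$ is standard Cauchy for every unit $v$. This identifies the characteristic function.

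*(iii)* The claim is trivial if $b=A\widehat x$. Otherwise redefine

$$G=U^\top A(A^\top A)^{-1/2},\qquad z=\frac{U^\top(b-A\widehat x)}{\|b-A\widehat x\|}.$$

The stated identity holds with $\zeta=\sum_jw_j(Q_j^\top G)^{-1}Q_j^\top z$. The matrix $[G\ z]$ is uniform among matrices with $n+1$ orthonormal columns. Hence each $Q_j^\top G$ is a.s. invertible, and the law of $(GV,g,z)$ is invariant under the rotation above. These are the only properties used to prove (ii). $\square$

### 6.3 Proof of Theorem 3.3

We have $\widetilde x-x_{\rm true}=(PA)^{-1}P\epsilon$, and we treat the two factors separately.

Since $\|HA\|_F^2\le n$, Lemma 6.1 gives $PA-\mathbb E\,PA\to0$ in probability. Let $u$ be the first column of $Q$. The row space of $W^\top A$ contains $A^\top u\sim\mathcal N(A_0^\top u,\tau^2I_n)$, so for unit $v$,

$$v^\top HAv\ge\frac{(v^\top A^\top u)^2}{\|A^\top u\|^2}.$$

The expectation of the right side over $G$ is a positive continuous function of $(v,A_0^\top u)$. Since $\mathbb E\|A_0^\top u\|^2\le\delta\|A_0\|_F^2=O(1)$, the vector $A_0^\top u$ lies in a fixed ball with probability at least $1/2$. Hence $cI_n\preceq\mathbb E\,PA\preceq I_n$ for some $c>0$ independent of $m$. Consistency is therefore equivalent to $P\epsilon\to0$ in probability. If $A_0=0$, orthogonal invariance gives more precisely

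$$PA=\frac{\mathbb E\min(r,n)}{n}\,I_n+o_P(1). \tag{3}$$

Next let $f_W=H\epsilon\,\mathbb I_{r\ne n}$. By Lemma 6.2, $\mathbb E\|f_W\|^{3/2}=O(1)$. Split $f_W$ according to whether $\|f_W\|\le m^{1/4}$. The bounded part is odd in $z$, so by Lemma 6.1 its average over $W$ has second moment at most $\delta m^{1/2}\to0$. The other part has expected norm $O(m^{-1/8})$. Thus

$$P\epsilon=q_m\,y+o_P(1), \tag{4}$$

where $y$ is the error of the estimator whose sketch is $W$ conditioned on $r=n$. The first term is absent if $q_m=0$.

The conditioned sketch has parameter $\delta'\le\min(1,\delta/q_m)$, so $y=O_P(1)$ by Theorem 3.2(i). If $q_m\to0$, then $P\epsilon\to0$ in probability.

If instead $q_m$ is bounded away from zero along a subsequence, then $\delta'=O(1/m)$ along it. Theorem 3.2(i) gives $v^\top y=(\sigma/\tau)(\mathbb E\,\Gamma)\,C+o_P(1)$, with $\mathbb E\,\Gamma$ bounded away from zero. So $P\epsilon$ does not tend to zero, which proves *(i)*.

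Part *(ii)* follows from (3), (4) and Theorem 3.2(ii). $\square$

### 6.4 Proof of Theorem 3.4

Here $\delta=\ell/m$ and (2) applies.

*(i)* For any $n\times\ell$ matrices $M_W$, put $M=\mathbb E_W(M_WQ^\top)$. Then $\|M\|_F^2=\mathbb E_W\langle M_W,MQ\rangle$, and the Cauchy–Schwarz inequality gives

$$\|M\|_F^2\le\delta\,\mathbb E_W\|M_W\|_F^2. \tag{5}$$

In particular, $\kappa$ is bounded, by Lemma 6.2.

Given $\eta>0$, choose a Lipschitz function $F$, with constant $L$, such that $\mathbb E\|X^\dagger-F(X)\|_F^2\le\eta^2$ for a standard normal $\ell\times n$ matrix $X$. Put $P_F=\mathbb E_W[F(Q^\top A)Q^\top]$. By (5), $m\,\mathbb E\|P-P_F\|_F^2\le\ell\eta^2$, and the map $A\mapsto P_F$ is $\delta L$-Lipschitz.

For unit $v$, the Gaussian Poincaré inequality now shows that $\sqrt m\,\|P^\top v\|$ has standard deviation at most $\sqrt\ell\,\eta+\ell L/\sqrt m$. Since $\eta$ is arbitrary, its variance tends to zero. Its second moment is $\kappa\ell^2/N^2$, by orthogonal invariance. Polarization gives

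$$mPP^\top=\kappa\,\frac{\ell^2}{N^2}\,I_n+o_P(1).$$

By (3), $PA\to(\ell/N)I_n$ in probability. The claim follows from $\operatorname{Var}(\widetilde x\mid A)=\sigma^2(PA)^{-1}PP^\top(PA)^{-1}$.

*(ii)* For two values $W,W'$, choose bases with $Q^\top Q'=\operatorname{diag}(\rho_i)$. Put $X=Q^\top A$, $X'=Q'^\top A$ and $t_i=\rho_i^2$. Then $\mathbb E\|P\|_F^2$ is the average, over independent $W$ and $W'$, of

$$K=\sum_i\rho_i\,\mathbb E\langle X^\dagger e_i,X'^\dagger e_i\rangle .$$

Row $j$ of $X$ has correlation $\rho_j$ with row $j$ of $X'$, and these pairs of rows are independent. Let $h_{i,\alpha}$ be the Hermite component of $X^\dagger e_i$ that has degree $\alpha_j$ in row $j$ for each $j$. Mehler's formula gives

$$K=\sum_{i,\alpha}\rho_i\,\rho^\alpha\,\mathbb E\|h_{i,\alpha}\|^2 .$$

The vector $X^\dagger e_i$ is odd in row $i$ and even in the other rows. Therefore $K$ is a power series in $t$ without constant term:

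$$K=\frac n{N^2}\sum_{|\beta|\ge1}c_\beta\,t^\beta .$$

The coefficients $c_\beta$ are nonnegative and invariant under permutations. By Lemma 6.3, the coefficient of $t_i^{k+1}$ is $\omega_k$, and $\omega_0=1$. By Lemma 6.2, $\sum_\beta c_\beta=(N^2/n)\,\mathbb E\|X^\dagger\|_F^2=\ell\kappa^*$.

For $|\beta|\ge2$, the arithmetic–geometric mean inequality gives $t^\beta\le\sum_i(\beta_i/|\beta|)\,t_i^2$. So the average of $t^\beta$ over permutations is at most $\ell^{-1}\sum_it_i^2$, and

$$\sum_it_i+\omega_1\sum_it_i^2\ \le\ \frac{N^2}{n}K\ \le\ \sum_it_i+(\kappa^*-1)\sum_it_i^2. \tag{6}$$

Average over $W,W'$ and divide by $\mathbb E\sum_it_i=\operatorname{tr}\big((\mathbb E\,\Pi)^2\big)=\ell^2/m$. Since $\omega_1=2(n+2)/(N+2)^2$, this proves (ii).

*(iii)* The inequality follows from $\theta\le1$. Suppose equality holds. Then for every pair of values of $W$, each $t_i$ is $0$ or $1$ and the upper bound in (6) is attained.

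Suppose some pair has exactly $j$ ones, with $0<j<\ell$. Since $\ell\ge2$, the vector $X^\dagger e_1$ is not a function of the first row alone. Hence some monomial involving at least two variables has a positive coefficient. Its average over permutations is at most $\frac{j(j-1)}{\ell(\ell-1)}<\frac j\ell$, so the upper bound in (6) is strict, a contradiction.

Any two ranges are therefore equal or orthogonal. Since $W$ is balanced, the distinct ranges span $\mathbb R^m$ and are equally likely. Conversely, for such a sketch $t$ is always $(0,\dots,0)$ or $(1,\dots,1)$, and $\kappa=\kappa^*$. $\square$

### 6.5 Proof of Theorem 3.5

*(i)* Let $\mathcal D$ be the event that the columns of $W$ have disjoint supports. Its complement has probability $O(1/m)$. Outside $\mathcal D$, sketches with $r\ne n$ contribute $O_P(1/m)$ to $P\epsilon$ by Lemma 6.2. Those with $r=n$ contribute $O_P(1/m)$ by Theorem 3.2(ii). Hence

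$$P\epsilon=\sigma\,\mathbb P(\mathcal D)\,T+O_P(1/m),\qquad T=\mathbb E_W(Hz\mid\mathcal D).$$

The vector $T$ is a U-statistic of order $d=\ell p$ in the independent rows $(a_i,z_i)$ of $[A\ z]$. Its kernel $f$ is the average of $Hz$ over the sketches in $\mathcal D$ supported on $d$ given rows. The kernel does not depend on $m$ and is odd in $z$. By Lemma 6.2, $\mathbb E\|f\|^{7/4}<\infty$.

On $\mathcal D$ we can take $Q=W/\sqrt p$. With $h$ from Lemma 6.3, the first projection of $f$ is

$$f_1(a_1,z_1)=\mathbb E(f\mid a_1,z_1)=\frac{z_1}{\sqrt p}\;\mathbb E\Big[h\Big(\frac{a_1}{\sqrt p}+\sqrt{1-\tfrac1p}\;a'\Big)\,\Big|\,a_1\Big],$$

where $a'$ is an independent standard normal vector. The sign attached to the row cancels because $h$ is odd. By Mehler's formula, Lemma 6.3 and orthogonal invariance,

$$\operatorname{Var}(f_1)=\frac1{pN^2}\sum_{k\ge0}\omega_k\,p^{-(2k+1)}I_n=\frac{\kappa_p}{p^2N^2}\,I_n .$$

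Let $\mathcal R(f)=T-\frac dm\sum_if_1(a_i,z_i)$, which is linear in the kernel. Split $f=f'+f''$ with $f'=f\,\mathbb I_{\|f\|\le m}$. Both parts are centered, and

$$\mathbb E\|f'\|^2=O(m^{1/4}),\qquad \mathbb E\|f''\|=O(m^{-3/4}).$$

Hoeffding's variance formula [7] gives $\mathbb E\|\mathcal R(f')\|^2\le c_d\,m^{-2}\,\mathbb E\|f'\|^2$, with $c_d$ depending only on $d$. The triangle inequality gives $\mathbb E\|\mathcal R(f'')\|\le(d+1)\,\mathbb E\|f''\|$. Thus $\mathcal R(f)=o_P(m^{-1/2})$.

By (3), $PA\to(\ell/N)I_n$ in probability, so

$$\widetilde x-x_{\rm true}=\frac{\sigma Np}{m}\sum_{i=1}^mf_1(a_i,z_i)+o_P(m^{-1/2}). \tag{7}$$

The central limit theorem proves (i).

*(ii)* We have $\omega_k\le k!/(N/2+1)_k$, with equality if $N=n$. Gauss's summation formula gives $\sum_{k\ge1}k!/(N/2+1)_k=2/(N-2)$. Finally, $p^{-2k}\le p^{-2}$ for $k\ge1$.

*(iii)* For $\ell<n$ we have $N=n$ and $h(a)=a/\|a\|^2$. The leading term of (7) then does not depend on $\ell$. $\square$

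### 6.6 Proof of Proposition 3.6

*(i)* The blocks $X_j=Q_j^\top A$ are independent standard normal matrices. Put $D_j=X_j^\dagger X_j$ and $D=\sum_jD_j$, so that

$$\widetilde x-x_{\rm true}=D^{-1}\sum_jX_j^\dagger Q_j^\top\epsilon .$$

The singular values of $X_j$ are independent of its row space. Orthogonal invariance and Lemma 6.2 therefore give

$$\mathbb E(X_j^\top X_j\mid D_j)=nD_j,\qquad \mathbb E(X_j^\dagger X_j^{\dagger\top}\mid D_j)=\frac{D_j}{n-\ell-1}.$$

Hence $\mathbb E\|\widetilde x-x_{\rm true}\|^2=\sigma^2\,\mathbb E\operatorname{tr}(D^{-1})/(n-\ell-1)$.

Since $\operatorname{tr}D=m$, we have $\operatorname{tr}(D^{-1})\ge n^2/m$, which gives the lower bound. For the upper bound, $nD$ is the conditional mean of $A^\top A$ given all the $D_j$. Jensen's inequality then gives

$$\mathbb E\operatorname{tr}(D^{-1})\le n\,\mathbb E\operatorname{tr}\big((A^\top A)^{-1}\big)=\frac{n^2}{m-n-1}.$$

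*(ii)* Use the notation of Section 6.4, with the $J$ shared rows listed first, and let $X_J$ be the matrix of these rows. Let $B$ consist of the first $J$ columns of $X^\dagger$. The matrices $X$ and $X'$ are conditionally independent given $X_J$, so

$$K=\mathbb E\,\|\mathbb E(B\mid X_J)\|_F^2 .$$

We have $X_JB=I_J$. Reflecting all rows of $X$ in the row space of $X_J$ preserves the conditional law of $X$, so the columns of $\mathbb E(B\mid X_J)$ lie in that row space. Thus $\mathbb E(B\mid X_J)=X_J^\dagger$, and Lemma 6.2 gives $K=J/(n-J-1)$. Since $N=n$ and $\mathbb EJ=\ell^2/m$, the formula follows. $\square$
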